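# The Minimax Rate for Average Treatment Effects in Low-Rank Panels under Every Intervention Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias, Li and Peng (2021) posed the following problem. We observe a panel $O=M^*+E+\mathcal T\circ Z$, where $M^*$ has low rank, $E$ is noise, $Z$ is a binary treatment pattern, and $\mathcal T$ is an arbitrary matrix of treatment effects. How well can the average effect on the treated be estimated? Existing answers restrict the heterogeneity of $\mathcal T$, the strength of the factors in $M^*$, or the form of $Z$. We find the minimax error without these restrictions. Suppose $M^*$ has bounded rank and entries bounded by $L$, and the noise level is $\sigma\le L$. For every fixed pattern with $N$ treated entries, the minimax error is $L\rho+\sigma/\sqrt N$ up to logarithmic factors, where $\rho$ is the share of the treated entries that lie in the largest fully treated submatrix. Finite-sample confidence intervals attain the same rate. This rate can be the square of the best rate for imputing the counterfactuals themselves.

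## 1 Introduction

Platforms, hospitals and governments switch interventions on and off across many units and periods. The record they leave is a panel with an irregular treatment pattern. Effects differ across units and over time, and the pattern is chosen with knowledge of the same latent conditions that drive outcomes. This paper determines, for each pattern separately, how accurately such a record reveals the average treatment effect on the treated (ATT).

As an example, take a delivery platform that pays courier bonuses in some cities in some weeks. Local managers set the schedule according to seasonal conditions that the analyst does not see. A bonus may matter greatly in one city and not at all in another. The platform wants to know how many deliveries the program added. It also wants to know whether its schedule allows that question to be answered at all.

### 1.1 An Informal Problem Statement

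There are $n$ units and $T$ periods. We observe a pattern $Z\in\{0,1\}^{n\times T}$ and outcomes $O_{it}=M^*_{it}+E_{it}+\mathcal T_{it}Z_{it}$, where $E$ is noise of level $\sigma$.

- The counterfactual means $M^*$ have rank at most $r$ and entries bounded by $L$. The factors may be weak or concentrated on a few entries.
- The effects $\mathcal T$ are unrestricted.
- The pattern $Z$ is unrestricted. It may depend on $M^*$ in any way, but not on $E$.

With $N=\sum_{it}Z_{it}$, the target is
$$\tau^*=\frac1N\sum_{it}\mathcal T_{it}Z_{it}.$$

Farias, Li and Peng (2021), henceforth FLP, formulated ATT estimation for general $Z$ and analyzed a de-biased convex estimator. Their guarantee needs three conditions. The factors must stand above the noise, $Z$ must be separated from the tangent space of $M^*$, and the heterogeneity $\delta=(\mathcal T-\tau^*)\circ Z$ must have operator norm $O(\sigma\sqrt n)$. On a dense pattern, unit-specific effects that vary by order $\sigma$ already violate the last condition.

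With unrestricted effects, the counterfactuals must be learned from the untreated entries. FLP point out that it is unclear when a general pattern permits this. Even when it does, a bound on the imputation error says too little about the ATT. If half of an $n\times n$ panel is treated at random, a typical counterfactual cannot be imputed to better than $\sigma/\sqrt n$. One would hope to estimate their average to $\sigma/n$.

### 1.2 Contributions

Two obstacles are evident. First, the treated outcomes are noisy, which costs $\sigma/\sqrt N$. Second, suppose that some set of units is treated throughout some set of periods, not necessarily consecutive. We call this a *treated block*. A factor supported on a treated block cannot be told apart from a treatment effect. This costs $L\rho$, where $\rho$ is the share of treated entries in the largest treated block.

One would expect further obstacles, because factors too weak to detect can be correlated with the pattern in many other ways. We show that there are none, up to logarithmic factors.

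- *The minimax rate for every pattern.* For fixed $r$ and $\sigma\le L$, the minimax error is $L\rho+\sigma/\sqrt N$ up to logarithmic factors (Theorem 1 and Proposition 1). Both bounds hold for each individual $Z$ and every panel shape.
- *Honest inference.* The upper bound gives confidence intervals of that length. They are valid in finite samples under weak factors, arbitrary heterogeneity and weakly dependent noise.
- *A necessary and sufficient condition.* The ATT can be estimated consistently if and only if $\rho\to0$. The same criterion holds for every nonnegatively weighted average of effects, including event-study coefficients (Theorem 2).

These are statements about statistical possibility. We do not give a polynomial-time estimator. We also do not cover patterns that react to past noise, which FLP allow.

### 1.3 Related Literature

Synthetic control (Abadie et al. 2010) and its matrix completion successors (Athey et al. 2021; Bai and Ng 2021; Yan and Wainwright 2024) permit heterogeneous effects. Their sharp guarantees concern block or staggered patterns and need the factors to be visible in the untreated data. Chernozhukov et al. (2023), Abadie et al. (2024) and Mehrotra et al. (2026) work with randomized patterns and conditions on signal strength. Levi et al. (2024) extend FLP to several treatments under analogous conditions.

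Panel regression with interactive fixed effects (Bai 2009) concerns a common coefficient. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) obtain guarantees for it that are robust to weak factors. The latter leave heterogeneous effects for future work. Alexopoulos (2026) carries their intervals over to the ATT, but assumes a bound on the counterfactual error rather than deriving one. To our knowledge, no earlier work gives matching bounds for the ATT under each pattern.

Lee and Shraibman (2013) and Foucart et al. (2021) bound weighted completion errors under deterministic patterns. Chatterjee (2020) characterizes the dense pattern sequences that allow stable completion of bounded low-rank matrices, and asks for a non-asymptotic theory. Chen, Xi and Yu (2024) obtain entry-specific bounds under arbitrary patterns for additive and rank-one matrices. These works concern the recovery of entries. Theorem 1 rests on cancellation among the errors in different entries.

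Our proof borrows several ideas. Reducing estimation to the separation of convex hulls goes back to Le Cam (1973) and Donoho and Liu (1991). Removing correlations by revealing a little information is the idea of the pinning lemma (Montanari 2008; Raghavendra and Tan 2012) and of Eldan (2020). Closest to our Lemma 6 is the work of Barak, Kothari and Steurer (2017), who reweight a distribution on rank-one matrices until its mean is nearly of rank one. Describing a large set of rows by a few columns is the container idea of Kleitman and Winston (1982). Lemma 3 is an elementary relative of the homogeneous rectangle theorems for low-dimensional relations (Alon et al. 2005).

## 2 Model and Algorithm

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A *rectangle* is the product of a set of rows and a set of columns. For a set $R$ of entries, $A_R$ agrees with the matrix $A$ on $R$ and is zero elsewhere. The letters $C,c$ and the symbol $\lesssim$ refer to absolute constants.

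Let $\mathcal M(r,L)$ be the set of $n\times T$ matrices with rank at most $r$ and entries in $[-L,L]$. We observe $Z\ne0$ and
$$O=M^*+E+\mathcal T\circ Z .$$
Let $\Omega$ be the set of untreated entries. A treated block is a rectangle disjoint from $\Omega$. Define
$$s=\max\{|R|:R\text{ is a treated block}\},\qquad \rho=\frac sN,\qquad \ell=\lceil\log_2(2nT)\rceil .$$

### 2.1 An Estimator with a Pattern-Specific Loss

We fit a low-rank matrix to the untreated entries and average the residuals on the treated ones. The loss used for the fit is tailored to $Z$.

Let $Q$ be a finitely supported probability distribution on matrices $G$ supported on $\Omega$. Define
$$g_Q(X)=\sum_G Q(G)\,e^{-\sigma^2\|G\|^2/2}\cosh\langle G,X\rangle .$$
This function is even and convex, and it depends only on $X_\Omega$. Fix a level $\alpha\in(0,1)$ and a tolerance $F>0$. The fitting errors that we need to exclude form the compact set
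$$\mathcal D=\{\Delta\in\mathcal M(2r,2L):\langle Z,\Delta\rangle\ge F\}.$$
The estimator has two steps:
$$\text{choose }Q\text{ such that }g_Q(\Delta/2)>2/\alpha\text{ for all }\Delta\in\mathcal D;\tag{1a}$$
$$\hat M\in\operatorname*{argmin}_{M\in\mathcal M(r,L)}g_Q(O-M),\qquad \hat\tau=\frac{\langle Z,O-\hat M\rangle}{N}.\tag{1b}$$

Step (1a) is a system of linear inequalities in $Q$ and uses no outcome data. The main work of the paper is to show that it is feasible for small $F$. Given feasibility, the error is easy to control.

**Lemma 1 (Error decomposition).** *If (1a) holds and $g_Q(E)\le2/\alpha$, then*
$$|\hat\tau-\tau^*|\le \frac{F+|\langle Z,E\rangle|}{N}.$$

*Proof.* Let $\Delta=\hat M-M^*\in\mathcal M(2r,2L)$. We have $g_Q(O-\hat M)\le g_Q(O-M^*)=g_Q(E)\le2/\alpha$. The matrix $\Delta/2$ is the midpoint of $O-M^*$ and $-(O-\hat M)$, so $g_Q(\pm\Delta/2)\le2/\alpha$. Hence neither $\Delta$ nor $-\Delta$ lies in $\mathcal D$, and $|\langle Z,\Delta\rangle|<F$. Finally, $N(\hat\tau-\tau^*)=\langle Z,E-\Delta\rangle$. ∎

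## 3 Theoretical Guarantees

### 3.1 Assumptions

**Assumption 1 (Counterfactuals).** $M^*\in\mathcal M(r,L)$ for known $r\ge1$ and $L>0$.

**Assumption 2 (Noise).** The pattern $Z$ is fixed, and for a known $\sigma\le L$,
$$\mathbb E\,e^{\langle G,E\rangle}\le e^{\sigma^2\|G\|^2/2}\quad\text{for every }G\in\mathbb R^{n\times T}.$$

Assumption 2 covers independent, centered sub-Gaussian entries with unknown and unequal variances. It also covers correlated Gaussian noise whose covariance has operator norm at most $\sigma^2$. Random patterns independent of $E$ are handled by conditioning. If the noise level exceeds $L$, the upper bounds apply after enlarging $L$.

The estimator is run with $\sigma$ replaced by $\max\{\sigma,L/(nT)\}$. Since $\rho\ge1/(nT)$, this at most doubles the bound below. We therefore assume $\sigma\ge L/(nT)$ in its proof.

### 3.2 A Rate-Optimal Guarantee for Every Pattern

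**Theorem 1 (Optimal error rate).** *Under Assumptions 1 and 2, for every pattern $Z$ and every $\alpha\in(0,1)$, there is a tolerance $F$ for which (1a) is feasible and, with probability at least $1-\alpha$,*
$$|\hat\tau-\tau^*|\le C_r\,\ell^5\sqrt{\log(4/\alpha)}\,\Big(L\rho+\frac{\sigma}{\sqrt N}\Big).\tag{2}$$
*Here $C_r=(Cr)^{2r}$.*

The right side of (2) involves no unknown quantity, so it is the half-width of a confidence interval. The rate cannot be improved for any pattern.

**Proposition 1 (Minimax lower bound).** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. For every $Z$ and every estimator $\tilde\tau$, there is an instance with $M^*\in\mathcal M(1,L)$ and $\max|\mathcal T_{it}|\le L+\sigma/4$ on which, with probability at least $1/3$,*
$$|\tilde\tau-\tau^*|\ge L\rho+\frac{\sigma}{4\sqrt N}.$$

FLP single out $\sigma/\sqrt N$ as the idealized rate, available when $M^*$ is known. When $L\asymp\sigma$, the two results show that this rate survives unknown confounding and arbitrary heterogeneity exactly when $s\lesssim\sqrt N$, up to logarithmic factors.

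The constant in (2) grows quickly with the rank. Some such growth is unavoidable in a formula that covers all patterns.

**Proposition 2 (Dependence on the rank).** *For large $r$, no estimator satisfies (2) for all patterns at level $\alpha=1/4$ with a constant $C_r<e^{cr}$.*

Both propositions are proved in the Appendix. The bound on the counterfactuals can also be traded for a bound on the effects.

**Corollary 1 (Bounded effects).** *Suppose that $M^*$ has rank at most $r$ and arbitrary entries, that $\max|\mathcal T_{it}|\le L_0$, and that Assumption 2 holds with $\sigma\le L_0$. Then the minimax error is $L_0\rho+\sigma/\sqrt N$, up to logarithmic factors and a constant depending on $r$.*

*Proof.* Put $L=L_0+\sigma\sqrt{2\log(2nT/\alpha)}$. In (1b), minimize instead over matrices of rank at most $r$ that are entrywise within $L$ of $O$. With probability at least $1-\alpha$ this set contains $M^*$. Then $\hat M-M^*\in\mathcal M(2r,2L)$, and the proof of Lemma 1 is unchanged. For the lower bound, apply Proposition 1 with $L=L_0/2$; its proof does not use $\sigma\le L$. ∎

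### 3.3 An Exact Criterion for Consistency

The logarithms in (2) leave open the case in which $\rho$ vanishes slowly. Our second theorem settles it and allows general weights. Let $\mu$ be a fixed probability distribution on the treated entries. Put $\tau_\mu=\langle\mu,\mathcal T\rangle$, and let $\rho_\mu$ be the largest $\mu$-mass of a treated block. Uniform weights give $\tau^*$ and $\rho$.

**Theorem 2 (Consistency).** *Let $\mathcal R(\mu)$ be the minimax expected absolute error for $\tau_\mu$ under Assumptions 1 and 2. For all $n$, $T$, $Z$ and $\mu$,*
$$L\rho_\mu\le\mathcal R(\mu)\le CL\,\rho_\mu^{1/(6r+7)} .$$
*In particular, for fixed $r$ and $L$, uniformly consistent estimation is possible if and only if $\rho_\mu\to0$.*

### 3.4 Applicability of the Block Condition

Computing $s$ is NP-hard in general (Peeters 2003), but any upper bound on $s$ may be used in its place. Such bounds are often immediate. In the examples below, $r$, $L$ and $\sigma$ are constants and logarithms are suppressed.

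1. *Spread-out spectrum.* A treated block of area $s$ has operator norm $\sqrt s$, so $\rho\le\|Z\|_{\rm op}^2/\|Z\|^2$. A growing stable rank therefore suffices for consistency. This resembles one of FLP's sufficient conditions, but it comes with no limit on heterogeneity.

2. *Overlap alone.* Suppose the entries of $Z$ are drawn in a fixed order, and each is untreated with probability at least $p$ given $M^*$ and the earlier entries. The probabilities may be unknown and unstructured. A union bound over the $2^{n+T}$ rectangles gives $s\le2(n+T)/p$ with probability at least $1-e^{-(n+T)}$. If $n\asymp T$ and a constant fraction of entries is treated, the error is at most $1/(pn)$. This is the square of the usual entrywise rate.

3. *Rolling campaigns.* Suppose unit $i$ is treated in periods $i,\dots,i+h-1$, with $h\le n$ and $T=n+h-1$. Then $s\asymp h^2$ and $N=nh$, so the minimax error is $h/n+(nh)^{-1/2}$. The most informative campaign length is $h\asymp n^{1/3}$.

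4. *Blocks and staggered adoption.* A single block has $\rho=1$. If treatment is never withdrawn, at most $s/j$ units are treated in the $j$th period from the end, so $\rho\ge1/(1+\log T)$. Polynomial rates for the full ATT in these designs therefore require assumptions beyond bounded rank and entries.

5. *Event studies.* Under staggered adoption at times $t_i$, let $\mu$ be uniform on the entries $(i,t_i+h)$ that fall within the panel. A set of these entries lies in a treated block exactly when their adoption times differ by at most $h$. The effect at horizon $h$ is therefore consistently estimable if and only if the largest share of these units adopting within $h+1$ consecutive periods tends to zero.

## 4 Proof of Theorem 1

By duality, it is enough to study a *random* low-rank matrix $\Delta$ whose untreated entries are as small as noise in every fixed direction. We must bound $\langle Z,\mathbb E\Delta\rangle$. The mean $\mathbb E\Delta$ is small on $\Omega$. If it had low rank, a combinatorial argument would finish the proof.

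Unfortunately, averaging destroys rank. If $Z$ is the identity and $\xi$ is a vector of random signs, then $c\,\xi\xi^\top/\sqrt n$ passes for noise off the diagonal, and its mean has full rank. Conditioning on all of $\Delta$ restores the rank, but it takes about $n+T$ nats of information and loses the rate. We instead put a price on information and condition on the most profitable amount.

The steps are as follows.

1. *The main lemma.* We state the inequality for random matrices and deduce Theorem 1.
2. *Cuts.* After deleting some rows and columns that have a short description, a low-rank matrix is controlled by its untreated entries.
3. *Pricing information.* Conditioning on the most profitable information gives a conditional mean that is nearly of low rank.
4. *One round.* Cutting that conditional mean halves the profit that remains, up to an additive term.
5. *Assembly.* We repeat until the profit is small, and then recurse on the deleted rows.

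### 4.1 The Main Lemma

**Lemma 2 (Main lemma).** *Let $k\ge1$, $1\le b\le nT$ and $u\ge1$. Let $\Delta$ be a random element of $\mathcal M(k,b)$ such that*
$$\mathbb E\,e^{\langle G,\Delta\rangle}\le e^{u+\|G\|^2/2}\quad\text{for every }G\text{ supported on }\Omega.\tag{3}$$
*Then $\mathbb E\langle Z,\Delta\rangle\le(Ck)^k\,\ell^5\sqrt u\,(bs+\sqrt N)$.*

*Proof of Theorem 1, given Lemma 2.* Put $k=2r$, $b=L/\sigma$ and $u=\log(4/\alpha)$. With the constant $C$ of Lemma 2, set
$$F=4(Ck)^k\ell^5\sqrt u\,(Ls+\sigma\sqrt N).$$

Suppose (1a) is infeasible, so that in particular $\mathcal D$ is nonempty. The functions $\Delta\mapsto g_Q(\Delta/2)$ form a convex set of continuous functions on $\mathcal D$. This set is disjoint from the open convex set $\{f:\min f>2/\alpha\}$. By the Hahn–Banach theorem a nonzero functional separates the two. It is positive, because the second set is closed under adding nonnegative functions. After normalization it is a probability measure on $\mathcal D$ under which $\mathbb E\,g_Q(\Delta/2)\le2/\alpha$ for every $Q$.

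Take $Q$ to be a point mass and use $e^x\le2\cosh x$. This gives
$$\mathbb E\,e^{\langle G,\Delta\rangle/2}\le e^{u+\sigma^2\|G\|^2/2}\quad\text{for every }G\text{ supported on }\Omega .$$
Thus $\Delta/(2\sigma)\in\mathcal M(k,b)$ satisfies (3), and Lemma 2 yields $\mathbb E\langle Z,\Delta\rangle\le F/2$. This contradicts $\Delta\in\mathcal D$, so (1a) is feasible.

Assumption 2 gives $\mathbb E\,g_Q(E)\le1$, so $g_Q(E)\le2/\alpha$ with probability at least $1-\alpha/2$. It also gives $|\langle Z,E\rangle|\le\sigma\sqrt{2Nu}$ with probability at least $1-\alpha/2$. Lemma 1 now yields (2). ∎

The rest of this section proves Lemma 2. Note that $\|\Delta\|^2\le(nT)^3$ always. Set
$$\gamma=4(1+4\sqrt k)^k,\qquad J=\lceil6\gamma\ell\rceil .$$

### 4.2 Cuts

**Lemma 3.** *If $A\neq0$ has rank at most $k$, there are probability vectors $p$ on the rows and $q$ on the columns such that $A_{it}^2\ge\gamma^{-1}\|A\|^2p_iq_t$ for all $i,t$.*

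*Proof.* Since $\gamma$ increases with $k$, we may assume that the rank is exactly $k$. Write $A_{it}=\langle f_i,h_t\rangle$ with $f_i,h_t\in\mathbb R^k$ and $\sum_th_th_t^\top=I_k$. Then $\sum_i\|f_i\|^2=\|A\|^2$ and $\sum_t\|h_t\|^2=k$.

Let $\epsilon=1/(2\sqrt k)$. The unit sphere has an $\epsilon$-net with at most $(1+2/\epsilon)^k=\gamma/4$ points. So there is a net point $e$ such that the rows whose direction $f_i/\|f_i\|$ is within $\epsilon$ of $e$ carry at least a fraction $4/\gamma$ of $\sum_i\|f_i\|^2$. Put $x_i=\|f_i\|$ on those rows and $x_i=0$ elsewhere. Put
$$y_t=\big(|\langle e,h_t\rangle|-\epsilon\|h_t\|\big)_+ .$$
Then $|A_{it}|\ge x_iy_t$. Since $\sum_t\langle e,h_t\rangle^2=1$, the triangle inequality gives $\|y\|\ge1-\epsilon\sqrt k=1/2$. Take $p_i=x_i^2/\|x\|^2$ and $q_t=y_t^2/\|y\|^2$. ∎

Fix an integer $m\ge1$. An *$m$-cut* is specified by a set $S$ of at most $m$ columns. It deletes the columns in $S$. If $|S|=m$, it also deletes every row that is treated in all columns of $S$. We use two facts:

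- An $m$-cut deletes at most $s/m$ rows, because those rows form a treated block with $S$.
- There are at most $(T+1)^m\le e^{m\ell}$ different $m$-cuts.

**Lemma 4.** *Let $A$ have rank at most $k$ and $\|A\|^2\le(nT)^3$. There is a sequence of $J$ $m$-cuts whose surviving rectangle $R'$ satisfies*
$$\|A_{R'}\|^2\le4\gamma m\|A_\Omega\|^2+1 .$$

*Proof.* Let $A'$ be the restriction of $A$ to the rectangle that has survived so far. It has rank at most $k$. If $\|A'\|^2\le4\gamma m\|A_\Omega\|^2$, take all remaining cuts to be empty.

Otherwise apply Lemma 3 to $A'$. Summing its inequality over $\Omega$ gives $\sum_{(i,t)\in\Omega}p_iq_t\le1/(4m)$. Let $S_0$ be the set of columns whose untreated rows have $p$-mass at most $1/(2m)$. By Markov's inequality, $q(S_0)\ge1/2$.

If $|S_0|<m$, take $S=S_0$. If not, let $S$ be any $m$ columns of $S_0$. By a union bound, the rows treated throughout $S$ then have $p$-mass at least $1/2$. In both cases the cut deletes entries of $(p\times q)$-mass at least $1/2$. By Lemma 3 it multiplies $\|A'\|^2$ by at most $1-1/(2\gamma)$. After $J$ such cuts, $\|A'\|^2\le e^{-3\ell}(nT)^3\le1$. ∎

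### 4.3 Pricing Information

A *label* is a finite-valued random variable defined jointly with $\Delta$, possibly using additional randomness. We write $H$ for entropy and $I$ for mutual information, in nats. Hypothesis (3) enters only through the next lemma.

**Lemma 5.** *Every label $W$ satisfies $\mathbb E\,\big\|\mathbb E[\Delta_\Omega\mid W]\big\|^2\le2\big(I(W;\Delta)+u\big)$.*

*Proof.* Fix a value $w$ and put $G=\mathbb E[\Delta_\Omega\mid W=w]$. The Donsker–Varadhan inequality and (3) give
$$\|G\|^2=\mathbb E[\langle G,\Delta\rangle\mid W=w]\le \mathrm{KL}(P_{\Delta\mid w}\,\|\,P_\Delta)+u+\|G\|^2/2 .$$
Rearrange and average over $w$. ∎

A *state* $(U,R)$ consists of a label $U$ and a rectangle $R$ that is a function of $U$. Given a state, a further label $W$ and a price $\lambda\ge0$, define
$$\Phi(W)=\mathbb E\,\big\|\mathbb E[\Delta_R\mid U,W]\big\|^2,\qquad V_\lambda(U,R)=\sup_W\big\{\Phi(W)-\lambda I(W;\Delta\mid U)\big\}.$$
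The supremum runs over all Markov kernels from $(\Delta,U)$ to finite sets. We call $W$ *$\lambda$-optimal* if it attains the supremum to within $1$. Taking $W$ constant gives the first inequality in
$$\mathbb E\,\big\|\mathbb E[\Delta_R\mid U]\big\|^2\le V_\lambda(U,R)\le(nT)^3.\tag{4}$$

**Lemma 6.** *Let $\lambda\ge1$, let $W$ be $\lambda$-optimal, and put $\bar\Delta=\mathbb E[\Delta_R\mid U,W]$. Let $A$ be the rank-$k$ truncation of the singular value decomposition of $\bar\Delta$. Then*
$$\mathbb E\|\bar\Delta-A\|^2\le144\,k^3\lambda\ell^2 .$$

*Proof.* Let $W'$ be any further label and put $\bar\Delta'=\mathbb E[\Delta_R\mid U,W,W']$. By orthogonality of conditional expectations, $\Phi(W,W')-\Phi(W)=\mathbb E\|\bar\Delta'-\bar\Delta\|^2$. Adding $W'$ raises the information by at most $H(W')$. Since $W$ is $\lambda$-optimal,
$$\mathbb E\|\bar\Delta'-\bar\Delta\|^2\le\lambda H(W')+1.\tag{5}$$

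Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bar\Delta$, and fix $j$ with $k<j\le\min(n,T)$. Let $P_1$ and $P_2$ hold its top $j$ left and right singular vectors. These are functions of $(U,W)$. The $j\times j$ matrix $X=P_1^\top\Delta_RP_2$ has rank at most $k$, and
$$\bar X:=\mathbb E[X\mid U,W]=\operatorname{diag}(\sigma_1,\dots,\sigma_j).$$

The matrix $X$ is a product $X_1X_2^\top$ of two $j\times k$ matrices with entries bounded by $(nT)^{3/2}$. Rounding these entries toward zero to multiples of $(2nT)^{-3}$ changes the product by at most $1$ in norm. Each of the $2jk$ rounded entries takes at most $(2nT)^5$ values. So there is a matrix-valued label $W'$ with $\|X-W'\|\le1$ and $H(W')\le10jk\ell$.

For this label, $\mathbb E[X\mid U,W,W']=P_1^\top\bar\Delta'P_2$ approximates $X$ in mean square at least as well as $W'$ does. By orthogonality and (5),
$$\mathbb E\|X-\bar X\|^2\le1+\mathbb E\|\bar\Delta'-\bar\Delta\|^2\le12\lambda jk\ell .$$

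Let $X'$ be a conditionally independent copy of $X$ given $(U,W)$. The nuclear-norm distance from $\bar X$ to any matrix of rank at most $k$ is at least $\sigma_{k+1}+\dots+\sigma_j$. Moreover, $X'-X$ has rank at most $2k$. Hence
$$(j-k)\sigma_j\le\|\bar X-X\|_*\le\mathbb E\big[\|X'-X\|_*\mid U,W,X\big]\le\sqrt{2k}\;\mathbb E\big[\|X'-X\|\mid U,W,X\big].$$
Square this and take expectations, using $\mathbb E\|X'-X\|^2=2\,\mathbb E\|X-\bar X\|^2$. We obtain
$$\mathbb E\,\sigma_j^2\le48k^2\lambda\ell\,\frac{j}{(j-k)^2}.$$
Finally, $\|\bar\Delta-A\|^2=\sum_{j>k}\sigma_j^2$, and the sum of $j/(j-k)^2$ over $k<j\le\min(n,T)$ is at most $\ell+2k\le3k\ell$. ∎

### 4.4 One Round

An optimal label may carry a great deal of information. We use it only to choose cuts. We then discard it and keep the cuts, which have low entropy.

**Lemma 7.** *Let $(U,R)$ be a state, let $m\ge1$ and $\lambda\ge0$, and put $\lambda'=\lambda+64\gamma m$. There is a random sequence $\mathcal S$ of $J$ $m$-cuts with the following property. If $U'=(U,\mathcal S)$ and $R'$ is the part of $R$ that survives $\mathcal S$, then*
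$$V_{\lambda'}(U',R')\le\tfrac12V_\lambda(U,R)+C\gamma m\big(H(U)+u+k^3\lambda'\ell^2\big).$$

*Proof.* Let $W$ be $\lambda'$-optimal for $(U,R)$, and write $I_0=I(W;\Delta\mid U)$. Define $\bar\Delta$ and $A$ as in Lemma 6, so that $\|A\|^2\le\|\bar\Delta\|^2\le(nT)^3$. Let $\mathcal S$ be the cuts that Lemma 4 gives for $A$. Then $U'$ is a function of $(U,W)$.

*Step 1: little of $\bar\Delta$ survives.* We have $\Phi(W)-\lambda'I_0\ge-1$ and $\Phi(W)-\lambda I_0\le V_\lambda(U,R)$. Subtracting gives
$$64\gamma m\,I_0\le V_\lambda(U,R)+1.\tag{6}$$
Lemma 4 and two uses of the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ give
$$\|\bar\Delta_{R'}\|^2\le16\gamma m\|\bar\Delta_\Omega\|^2+18\gamma m\|\bar\Delta-A\|^2+2 .$$
The matrix $\bar\Delta$ is the restriction of $\mathbb E[\Delta\mid U,W]$ to $R$. Lemma 5, applied to the label $(U,W)$, therefore gives $\mathbb E\|\bar\Delta_\Omega\|^2\le2(H(U)+I_0+u)$. Combining this with (6) and Lemma 6,
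$$\mathbb E\|\bar\Delta_{R'}\|^2\le\tfrac12V_\lambda(U,R)+C\gamma m\big(H(U)+u+k^3\lambda'\ell^2\big).\tag{7}$$

*Step 2: no other label does better on $R'$.* Let $W'$ be any label for the state $(U',R')$. Its objective value depends only on the joint law of $(\Delta,U',W')$. We may therefore generate $W'$ conditionally independently of $W$ given $(\Delta,U')$. Since $U'$ is a function of $(U,W)$,
$$\begin{aligned}I(W';\Delta\mid U,W)&=H(W'\mid U,W)-H(W'\mid\Delta,U')\\&\le H(W'\mid U')-H(W'\mid\Delta,U')=I(W';\Delta\mid U').\end{aligned}$$
Both $R$ and $R'$ are functions of $U'$. Conditional Jensen's inequality, applied separately on $R\setminus R'$ and on $R'$, gives
$$\Phi(W,W')\ge\mathbb E\|\bar\Delta_{R\setminus R'}\|^2+\mathbb E\,\big\|\mathbb E[\Delta_{R'}\mid U',W']\big\|^2 .$$
On the other hand, $(W,W')$ competes with $W$ in the old state. By $\lambda'$-optimality and the chain rule,
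$$\Phi(W,W')-\lambda'I(W';\Delta\mid U,W)\le\Phi(W)+1=\mathbb E\|\bar\Delta_{R\setminus R'}\|^2+\mathbb E\|\bar\Delta_{R'}\|^2+1 .$$
The last three displays yield
$$\mathbb E\,\big\|\mathbb E[\Delta_{R'}\mid U',W']\big\|^2-\lambda'I(W';\Delta\mid U')\le\mathbb E\|\bar\Delta_{R'}\|^2+1 .$$
Take the supremum over $W'$ and apply (7). ∎

### 4.5 Assembling the Proof

*Proof of Lemma 2.* Consider a state $(U,R)$ in which $R$ always has at most $a$ rows and at most $a$ columns. Set
$$K=3\ell,\qquad m=\lceil2KJs/a\rceil\lesssim1+\gamma\ell^2s/a .$$
A *stage at scale $a$* applies Lemma 7 $K$ times with this $m$, starting from $\lambda=0$. Call the resulting state $(U^+,R^\circ)$. The stage deletes at most $KJs/m\le a/2$ rows and at most $KJm$ columns. It partitions $R$ into three rectangles, all functions of $U^+$:

- $R^\circ$, the surviving rows and surviving columns of $R$;
- $R^-$, the surviving rows and deleted columns of $R$;
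- $R^+$, the deleted rows and all columns of $R$.

The next stage starts from $(U^+,R^+)$. Everything above holds equally with rows and columns exchanged, which defines a *transposed stage*.

Begin with a constant label and the full panel. For $a=2^\ell,2^{\ell-1},\dots,1$, run a stage and then a transposed stage, both at scale $a$. This pair reduces the bound on both sides of the rectangle from $a$ to $a/2$. After $2(\ell+1)$ stages the rectangle is empty. Hence
$$\langle Z,\Delta\rangle=\sum_{\text{stages}}\big(\langle Z,\Delta_{R^\circ}\rangle+\langle Z,\Delta_{R^-}\rangle\big).\tag{8}$$

*Bounding the term on $R^-$.* A column of $R$ has at most $\min(a,s)$ treated entries, since they form a treated block. Therefore
$$|\langle Z,\Delta_{R^-}\rangle|\le b\,KJm\min(a,s)\lesssim\gamma^2\ell^4bs.\tag{9}$$

*Bounding the term on $R^\circ$.* The running label is the list of all cuts made so far, and $m$ never decreases from one stage to the next. Throughout the current stage, its entropy is thus at most
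$$2(\ell+1)\cdot KJ\cdot m\ell\lesssim\gamma m\ell^4 .$$
The price is at most $64\gamma mK\lesssim\gamma m\ell$. So the additive term in Lemma 7 is $O(k^3\gamma^2m^2\ell^4u)$ in every round. By (4), the initial value of $V$ contributes at most $2^{-K}(nT)^3\le1$ after $K$ rounds. The first inequality in (4) now gives
$$\mathbb E\,\big\|\mathbb E[\Delta_{R^\circ}\mid U^+]\big\|^2\lesssim k^3\gamma^2m^2\ell^4u .$$
The matrix $Z_{R^\circ}$ is a function of $U^+$ and has norm at most $\min(a,\sqrt N)$. Conditioning on $U^+$ and applying the Cauchy–Schwarz inequality,
$$\mathbb E\langle Z,\Delta_{R^\circ}\rangle\lesssim k^{3/2}\gamma\ell^2\sqrt u\;m\min(a,\sqrt N)\lesssim k^{3/2}\gamma\ell^2\sqrt u\,\big(\sqrt N+\gamma\ell^2s\big).\tag{10}$$

Insert (9) and (10) into (8), and use $b,u\ge1$:
$$\mathbb E\langle Z,\Delta\rangle\lesssim k^{3/2}\gamma^2\ell^5\sqrt u\,(bs+\sqrt N).$$
Since $k^{3/2}\gamma^2\le(Ck)^k$, this proves Lemma 2, and with it Theorem 1. ∎

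## 5 Proof of Theorem 2

Let $R$ be a treated block of mass $\rho_\mu$, with indicator matrix $\mathbf 1_R$. The two instances $(M^*,\mathcal T)=\pm(-L\mathbf 1_R,L\mathbf 1_R)$ produce the same data and have $\tau_\mu=\pm L\rho_\mu$. This proves the lower bound.

For the upper bound, rescale so that $L=1$, and hence $\sigma\le1$. Put $\theta=\rho_\mu^{1/(6r+7)}$ and $\epsilon=5\theta$. We may assume $\epsilon\le1$, because the estimator $\langle\mu,O\rangle$ always has risk at most $2$.

*The estimator.* Let $p$ and $q$ be the row and column marginals of $\mu$. Put $w_{it}=\min(p_i,q_t)$ on $\Omega$ and $w_{it}=0$ elsewhere. With the maximum taken over all rectangles, including the empty one, define
$$D(X)=\max_R\Big\{\Big|\sum_{(i,t)\in R}w_{it}X_{it}\Big|-\epsilon\,w(R)\Big\}.$$
Let $\hat M$ minimize $D(O-M)$ over $\mathcal M(r,1)$. Put $\hat\tau_\mu=\langle\mu,O-\hat M\rangle$ and $\Delta=\hat M-M^*$.

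*Step 1: $\mathbb E\,D(E)\le2/\epsilon$.* For $x>0$, let $n_x$ count the rows and columns whose marginal mass exceeds $x$. Let $D_x$ be the maximum of
$$\pm\sum_{R\cap\Omega}E_{it}-\epsilon|R\cap\Omega|$$
over both signs and all rectangles $R$ made of those rows and columns. By Assumption 2, each of these variables $Y$ has $\mathbb E\,e^{2\epsilon Y}\le1$. There are at most $2^{n_x+1}$ of them, and $D_x=0$ if $n_x=0$. So $\mathbb E\,D_x\le n_x/\epsilon$. Now
$$\min(p_i,q_t)=\int_0^\infty\mathbf 1\{p_i>x,\ q_t>x\}\,dx,$$
which gives $D(E)\le\int D_x\,dx$. The claim follows from $\int n_x\,dx=2$.

*Step 2: every rectangle $R$ and integer $d\ge1$ satisfy*
$$\mu(R)\le w(R)/d+16d^2\rho_\mu.\tag{11}$$
View the untreated entries of $R$ as edges between its rows and columns. Direct each edge away from its endpoint of smaller marginal mass, breaking ties arbitrarily. The sum over vertices of mass times out-degree equals $w(R)$. Discarding the vertices of out-degree above $d$ therefore removes $\mu$-mass at most $w(R)/d$.

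Mark each remaining vertex independently with probability $1/(2d)$. Keep the marked vertices that have no marked out-neighbor. The kept vertices span a treated block. The endpoints of a treated entry are not adjacent, so each remaining treated entry lies in this block with probability at least
$$(2d)^{-2}\big(1-\tfrac1{2d}\big)^{2d}\ge\frac1{16d^2}.$$
The block has mass at most $\rho_\mu$, and (11) follows.

*Step 3: covering the large errors.* The rows of $\Delta$ lie in a sup-norm ball of radius $2$ within a subspace of dimension at most $2r$. By the volume bound, they split into at most $(1+4/\epsilon)^{2r}\le\theta^{-2r}$ classes of sup-norm diameter at most $2\epsilon$.

For each class and each sign, form a rectangle $R$ from the rows of the class and the columns in which one of those rows has $\pm\Delta_{it}>5\epsilon$. These rectangles cover all entries with $|\Delta_{it}|>5\epsilon$, and $\pm\Delta\ge3\epsilon$ throughout each of them. On $\Omega$ we have $\Delta=E-(O-\hat M)$, and also $D(O-\hat M)\le D(E)$. Hence
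$$3\epsilon\,w(R)\le2D(E)+2\epsilon\,w(R),$$
that is, $w(R)\le2D(E)/\epsilon$.

A single treated entry is a block, so $\mathbb E|\langle\mu,E\rangle|\le\|\mu\|\le\sqrt{\rho_\mu}$. Combining the three steps with $|\Delta_{it}|\le2$,
$$\mathbb E|\hat\tau_\mu-\tau_\mu|\le\sqrt{\rho_\mu}+5\epsilon+4\theta^{-2r}\Big(\frac4{\epsilon^2d}+16d^2\rho_\mu\Big).$$
Take $d=\lceil(\epsilon^2\rho_\mu)^{-1/3}\rceil$. The last term is then $O(\theta^{-2r-4/3}\rho_\mu^{1/3})=O(\theta)$, as are the other two. ∎

## 6 Conclusion

With bounded low-rank counterfactuals and unrestricted effects, two numbers determine how well a fixed pattern reveals the ATT, up to logarithmic factors. They are the number of treated entries and the area of the largest treated block. Weak factors, sparse controls and irregular assignment cost nothing further.

It remains open whether this rate can be attained in polynomial time, and whether it survives when treatment responds to past noise. We have not tried to optimize the power of the logarithm.

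## Appendix A: Proof of Proposition 1

Let $R$ be a treated block of area $s$, and put $\eta=\sigma/(4\sqrt N)$. Consider the two instances
$$M^*=\mp L\mathbf 1_R,\qquad\mathcal T=\pm(L\mathbf 1_R+\eta Z).$$
Their ATTs are $\pm(L\rho+\eta)$. The means of $O$ are $\pm\eta Z$, which are at distance $\sigma/2$. The two laws of $O$ thus have Kullback–Leibler divergence $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

It follows that $\mathbb P_+(\tilde\tau\le0)+\mathbb P_-(\tilde\tau>0)\ge3/4$, so one of these two probabilities is at least $3/8$. On the corresponding event the error is at least $L\rho+\eta$. ∎

## Appendix B: Proof of Proposition 2

We use the two-family forbidden intersection theorem of Frankl and Rödl (1987). It states that for each $\eta\in(0,1/4)$ there is an $\epsilon>0$ with the following property. Let $j$ be an integer with $\eta k\le j\le(1/2-\eta)k$. If two families $\mathcal F,\mathcal G$ of subsets of $\{1,\dots,k\}$ satisfy $|x\cap y|\ne j$ for all $x\in\mathcal F$ and $y\in\mathcal G$, then $|\mathcal F||\mathcal G|\le(4-\epsilon)^k$.

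Let $k$ be the largest multiple of $8$ that is less than $r$. Index both units and periods by the subsets of $\{1,\dots,k\}$. Leave the entry $(x,y)$ untreated exactly when $|x\cap y|=k/8$. Then $N\ge4^k/2$, and the theorem gives $s\le(4-\epsilon)^k$. Since $\ell=2k+1$ and $\sigma\le L$, the right side of (2) at $\alpha=1/4$ is at most $C_rLe^{-ck}$ for large $k$.

The matrix $A_{xy}=L(|x\cap y|-k/8)/k$ lies in $\mathcal M(k+1,L)$ and vanishes on $\Omega$. Its entries sum to $4^kL/8$, so its average over the treated entries is at least $L/8$. The instances $(M^*,\mathcal T)=\pm(-A,A)$ produce the same data. Every estimator therefore errs by at least $L/8$ with probability at least $1/2$ on one of them. Hence $C_r\ge e^{ck}/8$, which gives the claim after adjusting $c$. ∎
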